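# Hidden Shocks in Offline Multi-Agent RL: The Limits of Low Interaction Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Rewards of low interaction rank make offline equilibrium learning polynomial in the number of agents $N$, provided transitions are decoupled (Zhan et al., 2024). We determine what it costs to give up decoupling. We let each local transition have interaction rank $L$, and let the agents share an unrecorded random shock with $R$ values. For rewards of rank $K$, single-agent coverage $C$, a transition class $\mathcal P$ and a fixed horizon $H$, the minimax sample cost of the unknown transitions is of order
$$\big(C^LN^{L-1}\big)^{\min\{2R-1,\;KL^{H-2}\}}\,\frac{\log|\mathcal P|}{\varepsilon^2}.$$
For $L\ge2$ and logarithmic horizon, the exponent of $N$ rises to exactly $L(2R-1)$. In particular, one hidden coin flip can cube the dependence on $N$. The upper bounds follow from two sharp distribution-shift inequalities for mixtures of low-rank product kernels.

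## 1 Introduction

In offline multi-agent reinforcement learning (MARL), an equilibrium must be computed from logged play. A log can cover each agent well and still visit an exponentially small fraction of the joint states and actions. General guarantees therefore involve coverage coefficients that can be exponential in the number of agents (Cui and Du, 2022; Zhang et al., 2023).

Zhan et al. (2024) avoid this cost when each reward has low *interaction rank* (IR), meaning that it is a sum of terms involving few agents. Their theorem needs decoupled transitions, and they leave more general games open. Decoupling imposes two conditions: no agent affects another's state, and the agents' transition noises are independent given the recorded context. Both fail when, for example, vehicles slow each other down and also react to unrecorded weather. We ask:

*How much of the benefit of low interaction rank survives when transitions are coupled?*

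We give local transitions their own rank $L$ and allow a hidden common shock with $R$ values. The decoupled model is $L=R=1$. We prove lower bounds against all algorithms, together with upper bounds that match them in $N$ (Table 1).

| Transitions | Horizon | Exponent of $N$ | Matching lower bound |
|---|---|---|---|
| Decoupled (Zhan et al., 2024) | any | at most $2K-2$ | none given |
| Rank $L$, shock with $R$ values | fixed | $\max\{K-1,\ (L-1)\min\{2R-1,KL^{H-2}\}\}$ | yes |
| Rank $L\ge2$, shock with $R$ values | $\lceil\log_2N\rceil+3\le H\le N^{o(1)}$ | $\max\{K-1,\ L(2R-1)\}$ | yes |

*Table 1: Sample complexity of learning a coarse correlated equilibrium. The last two rows are proved here. The first row uses a weaker coverage condition (Remark 1).*

Dropping either condition alone is inexpensive. Dropping both raises the price of distribution shift to the power $2R-1$, once the horizon is long enough. Thus even for $K=1$ and $L=2$, no polynomial in $N$ works for all shocks and horizons.

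Section 3 states the distribution-shift inequalities. Section 4 explains the smallest hard example, and Section 5 gives the minimax rates.

## 2 Preliminaries

**Contextual Markov games.** There are agents $0,\dots,N-1$ and a horizon $H\ge2$. An episode has a public context $c\sim\rho$ and a fixed initial state. Local state and action sets are finite and may depend on the step. Write $z_j=(s_j,a_j)$ and $z=(z_j)_j$. Rewards lie in $[0,1]$ and have means $r_{i,h}(c,z)$. For $h<H$, the next joint state has law $P_h(\cdot\mid c,z)$.

**Interaction rank.** Fix the context. A function has *degree* at most $k$ if it is a sum of functions of at most $k$ coordinates. It is *$K$-IR for agent $j$* if it is a sum of functions of $z_j$ and at most $K-1$ other coordinates.

**Definition 1 (Low-rank kernel with a hidden shock).** A kernel is an *$(L,R)$-kernel* if
$$P(s'\mid c,z)=\sum_{\omega=1}^R w(\omega\mid c)\prod_{j}p_{\omega j}(s_j'\mid c,z),$$
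where $w(\cdot\mid c)$ is a distribution and each local kernel $z\mapsto p_{\omega j}(\cdot\mid c,z)$ is $L$-IR for agent $j$.

The shock $\omega$ is redrawn at each step. It is a finite analogue of common noise in mean-field games (Carmona et al., 2016).

**Offline dataset.** For each step there are $M$ independent records of the context, $z$, the rewards and the next state. Here $c\sim\rho$ and $z\sim\prod_j\tau_{j,h}(\cdot\mid c)$. The shock is not recorded.

**Assumption 1.** Each $r_{i,h}$ belongs to a known class of at most $|\mathcal R|$ functions that take values in $[0,1]$ and are $K$-IR for agent $i$. Each $P_h$ belongs to a known class of at most $|\mathcal P|$ kernels, all of them $(L,R)$-kernels. We take $|\mathcal R|,|\mathcal P|\ge2$.

**Assumption 2.** $\tau_{j,h}(z_j\mid c)\ge1/C$ for all $j,h,c,z_j$.

**Remark 1.** Assumption 2 implies the single-agent concentrability conditions of Zhan et al. (2024), so our lower bounds hold under those conditions too. For an upper bound, some strengthening is necessary. Let agent 1 draw a uniform state from a set of size $m$, and let agent 2 copy it. Then give agent 0 a Bernoulli reward with mean $(1+\theta a_0\mathbf 1\{s_1=s_2\})/2$, where $\theta,a_0\in\{\pm1\}$. Uniform product data match every local state marginal exactly, yet a record reveals $\theta$ only with probability $1/m$.

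**Offline equilibrium learning.** A local policy uses the context, the step and the agent's own state. A joint policy $\pi$ draws a profile of deterministic local policies given the context. This includes mixtures of randomized product policies. With $V_i$ the expected return, set
$$\mathsf{Gap}(\pi)=\max_i\max_{\pi_i'\text{ local}}\big[V_i(\pi_i'\times\pi_{-i})-V_i(\pi)\big].$$
A policy with gap at most $\varepsilon$ is an $\varepsilon$-coarse correlated equilibrium.

Let $M^\star(\varepsilon)$ be the least $M$ for which some algorithm has expected gap at most $\varepsilon$ on every instance satisfying both assumptions. The algorithm may know $\rho$ and $\tau$. Subscripts on $\lesssim$ and $\gtrsim$ list the parameters on which the hidden constant depends.

## 3 Hidden Mixtures Raise the Price of Distribution Shift

Fix a context and a step. The difference of two $(L,R)$-kernels has the form
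$$\mu_z=\sum_{l=1}^m w_l\bigotimes_jp_{lj}(\cdot\mid z),\tag{1}$$
with $m=2R$, real weights $w_l$, and local kernels that are $L$-IR. For a signed measure $\mu$, write $\mu(V)$ for the integral of $V$ and $\|\mu\|_1$ for its total absolute mass.

**Theorem 1.** Let $\mu_z$ have the form (1), with any $m$. Let $\tau=\prod_j\tau_j$ satisfy $\tau_j\ge1/C$, and put $\mathcal E=\mathbb E_{z\sim\tau}\|\mu_z\|_1^2$.

(a) If $V$ has degree at most $k$, where $k\ge1$, and $|V|\le1$, then
$$\max_z\mu_z(V)^2\le(12ekm^2)^{2k}\big(C^LN^{L-1}\big)^{\min\{k,m-1\}}\mathcal E.$$

(b) If $L\ge2$ and each next-state set has at most $C$ elements, then
$$\max_z\|\mu_z\|_1^2\lesssim_{C,L,m}N^{L(m-1)}\mathcal E.$$

Neither part requires separated components or weights bounded away from zero. For $m=2R$, the constructions in Appendix B attain the powers of $C$ and $N$ in (a) and the power of $N$ in (b).

**Proof highlights.** A combination of $m$ product measures is controlled by its marginals on $m-1$ coordinates, and these marginals have low degree in $z$. Summing over all of them loses powers of $N$.

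For (a), we avoid the sum. We replace $V$ by a function of boundedly many coordinates that has the same mean under each of the $m$ components.

For (b), we cluster the components so that the training error controls each cluster's centered moments in $\ell_2$. The clustering changes with $z$, so no single polynomial is known to be small everywhere. We know only that the *minimum* of several polynomials is small. Lemma 6 shows that one of them must then be small after a few coordinates are set to their target values.

## 4 Warm Up: One Hidden Coin

Take $K=L=R=2$ and $H=3$. An unknown sign $\theta$ determines the law of a shock $\beta$, which equals $\theta$ with probability $1/3$ and $-\theta/2$ otherwise. Then
$$\mathbb E\beta=0,\qquad\mathbb E\beta^2=\tfrac12,\qquad\mathbb E\beta^3=\theta/4.$$

Each agent $j\in\{0,1,2\}$ watches its own block $B_j$ of about $N/3$ other agents. Its next state is a sign with mean $\kappa\beta a_j\bar a_{B_j}$, where $\kappa$ is small and $\bar a_{B_j}$ is the block's average action. Only the product of all three signs has a mean that depends on $\theta$.

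Under uniform play in $\{\pm1\}$, each block average has size about $N^{-1/2}$. The signal in the log therefore has size $\kappa^3N^{-3/2}$.

Now reward every agent except 0 for playing $1$. At step 2, agent 0's sign is multiplied by agent 1's. At step 3, agent 0 is paid if its sign agrees with agent 2's. All interactions are pairwise. At equilibrium the block averages equal $1$, and agent 0 loses order $\kappa^3$ unless it plays $\theta$.

Taking $\kappa^3$ of order $\varepsilon$ suggests that $N^3/\varepsilon^2$ samples are needed, compared with $N/\varepsilon^2$ without a shock. Theorem 2 proves this in general.

## 5 Minimax Rates in Markov Games with Coupled Transitions

### 5.1 Algorithmic Framework

A plug-in method attains the rates.

**Algorithm 1.**

1. Fit each reward by least squares and each joint transition kernel by maximum likelihood.
2. Given a context, let each agent run Hedge for $T$ rounds over its deterministic local policies. Its payoff is its expected return in the fitted game against the others' current mixtures.
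3. Return the uniform mixture of the $T$ product distributions.

Each agent has at most $2^{CH}$ such policies per context. Our claims concern samples, and we do not claim running time polynomial in $C$ or $H$.

### 5.2 Theoretical Analysis

**Theorem 2 (Fixed horizon).** Let $n=\min\{2R-1,KL^{H-2}\}$, $C\ge3$ and $N\ge\max\{K,Ln\}$. For $\varepsilon$ below a positive constant depending only on $K,L,R$,
$$M^\star(\varepsilon)\gtrsim_{K,L,R}\frac{C^KN^{K-1}\log|\mathcal R|+(C^LN^{L-1})^n\log|\mathcal P|}{\varepsilon^2}.$$
In the hard instances, the data distribution is the visitation distribution of a product behavior policy. The bound also holds if that policy's whole trajectories are observed.

A longer horizon lets the dynamics combine weak signals from all agents, which increases the exponent.

**Theorem 3 (Long horizon).** Let $L\ge2$, $C\ge3$, $N\ge2R+3$ and $H\ge\lceil\log_2N\rceil+3$. For $\varepsilon$ below a positive constant depending only on $L,R$, and already for $K=1$,
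$$M^\star(\varepsilon)\gtrsim_{L,R}\frac{N^{L(2R-1)}\log|\mathcal P|}{\varepsilon^2}.$$

**Theorem 4 (Upper bounds).** Let $k=KL^{H-2}$ and $n=\min\{2R-1,k\}$. Algorithm 1 satisfies
$$\mathbb E\,\mathsf{Gap}(\widehat\pi)\lesssim H\sqrt{\frac{C^KN^{K-1}\log(NH|\mathcal R|)}M}+H^2\sqrt{\frac{\Gamma\log(H|\mathcal P|)}M}+H\sqrt{\frac{CH}T}$$
with $\Gamma=(48ekR^2)^{2k}(C^LN^{L-1})^n$. If $L\ge2$, it also satisfies this bound with $\Gamma=A\,N^{L(2R-1)}$, where $A$ depends only on $C,L,R$.

**Tightness.** For fixed $K,L,R,H$, Theorems 2 and 4 match up to constants in $N$, $C$, $\varepsilon$ and $\log|\mathcal P|$. The only difference is $\log(N|\mathcal R|)$ in place of $\log|\mathcal R|$ in the reward term. For long horizons and fixed $C,L,R$, the transition terms match up to a factor polynomial in $H$.

**The value of recording the shock.** If $\omega$ is logged, maximum likelihood controls the joint law of $(\omega,s')$. Theorem 1 then applies to each shock value separately, with $m=2$. The power $2R-1$ drops to $1$, so the extra power is caused entirely by omitting $\lceil\log_2R\rceil$ bits from each record.

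**Comparison with existing works.** Zhan et al. (2024) is the closest work, and its guarantee covers $L=R=1$. Wang et al. (2026) select the rank of payoffs in one-step games. Chen and Zhang (2026) obtain fast rates for KL-regularized games under a unilateral coverage condition. Uehara and Sun (2022) treat offline factored MDPs with conditionally independent factors, and Makkar et al. (2026) study offline mean-field games. We know of no earlier minimax rate for the kernels in Definition 1.

The number $2R-1$ and the use of moment matching come from finite mixture estimation (Heinrich and Kahn, 2018; Wu and Yang, 2020). There they govern the exponent of the accuracy. Here the accuracy keeps its parametric exponent, and $2R-1$ governs the number of agents.

Chen and Moitra (2019) prove robust identifiability of product mixtures from low-order moments. Lemma 2 is a linear version, in the spirit of the recursive coupling of Feng et al. (2026), and we claim no novelty for it. Chen and Moitra also use the barycentric spanners of Awerbuch and Kleinberg (2008), as we do in Lemma 3.

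The weights in Lemma 1 come from slate evaluation and low-order interference (Swaminathan et al., 2017; Cortez-Rodriguez et al., 2023). Extrapolation along a line of product distributions appears in Cortez et al. (2022).

## 6 Conclusions

Low interaction rank still helps when transitions are coupled, but unrecorded common noise multiplies the exponent of $N$. We found that exponent at fixed and at logarithmic horizons. The exponent at intermediate horizons remains open, as does the sharp dependence on $C$ and $H$ at long horizons.

## A Proofs in Section 3

For a signed measure, $\mu_S$ denotes its marginal on the coordinates $S$, and $\mu_\emptyset$ is its total signed mass. Marginalization does not increase $\|\cdot\|_1$. For a function on a product probability space, $f=\sum_Sf^{=S}$ is the orthogonal (Efron–Stein) decomposition. Facts 1–4 are stated in Appendix D.

### A.1 Proof of Theorem 1(a)

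**Lemma 1.** Let $f$ take values in a normed space. Suppose it is a sum of functions of $z_S$ and at most $d$ other coordinates. If $\tau_j\ge1/C$ for all $j$, then
$$\max_z\|f(z)\|^2\le C^{|S|}(CN)^d\,\mathbb E_\tau\|f\|^2.$$

*Proof.* Fix $z^\star$ and put $\ell_j=\mathbf 1\{z_j=z_j^\star\}/\tau_j(z_j^\star)$. Define
$$W=\prod_{j\in S}\ell_j\sum_{U\subseteq S^c,\,|U|\le d}\ \prod_{j\in U}(\ell_j-1).$$
Consider a summand of $f$ that depends on $S\cup S'$, with $S'\subseteq S^c$ and $|S'|\le d$. Terms with $U\not\subseteq S'$ integrate to zero against it. The remaining terms add up to $\prod_{j\in S\cup S'}\ell_j$. Hence $f(z^\star)=\mathbb E[Wf]$.

By orthogonality,
$$\mathbb EW^2\le C^{|S|}\sum_{u\le d}\binom Nu(C-1)^u\le C^{|S|}(CN)^d.$$
Apply Cauchy–Schwarz. ∎

In Lemmas 2–4, $\mu=\sum_{l=1}^mw_lP_l$, where the $w_l$ are real and each $P_l=\bigotimes_jp_{lj}$ is a product distribution.

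**Lemma 2.** $\|\mu\|_1\le\sum_{|S|\le m-1}2^{|S|}\|\mu_S\|_1$.

*Proof.* Induct on the number of coordinates, for all $m$ at once. The claim is immediate with no coordinates or with $m=1$.

Otherwise pick a coordinate $j$ and let $u(x)=\min_lp_{lj}(x)$, so that $\sum_xu(x)\le1$. Then
$$\mu(x,\cdot)=u(x)\mu_{-j}+\mu^x,\qquad\mu^x=\sum_lw_l\big(p_{lj}(x)-u(x)\big)\bigotimes_{i\ne j}p_{li}.$$
Thus $\|\mu\|_1\le\|\mu_{-j}\|_1+\sum_x\|\mu^x\|_1$, and each $\mu^x$ has at most $m-1$ components. For $j\notin S$ we have $\mu^x_S=\mu_{S\cup\{j\}}(x,\cdot)-u(x)\mu_S$, which gives
$$\sum_x\|\mu_S^x\|_1\le2\|\mu_{S\cup\{j\}}\|_1.$$
The induction hypothesis for $\mu_{-j}$ produces the terms that omit $j$. The hypothesis for the $\mu^x$ produces those that contain $j$. ∎

**Lemma 3.** If $V$ has degree at most $k$ and $|V|\le1$, then
$$|\mu(V)|\le(12ekm^2)^k\max_{|S|\le\min\{k,m-1\}}\|\mu_S\|_1.$$

*Proof.* **Choosing coordinates.** For a coordinate $j$ and an event $E$ in that coordinate, let $v(j,E)=(p_{lj}(E)-p_{1j}(E))_{l\le m}$. These vectors span at most $m-1$ dimensions.

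Any finite set of vectors contains a basis of its span in which all its members have coefficients in $[-1,1]$: maximize the absolute determinant and use Cramer's rule. Choose such bases $\mathcal B_1,\dots,\mathcal B_k$ in turn, each among the vectors whose coordinate $j$ has not yet been used. Let $J_t$ be the coordinates used by $\mathcal B_t$, and let $J=\bigcup_tJ_t$. Then $|J|\le k(m-1)$.

**Estimating the other coordinates.** For $j\notin J$, write $v(j,E)=\sum_{b\in\mathcal B_t}\alpha_{jb}(E)v(j_b,E_b)$. By uniqueness of coefficients, $\alpha_{jb}$ is a signed measure of total mass zero, and $|\alpha_{jb}(E)|\le1$. It is therefore a difference $q_j^{b+}-q_j^{b-}$ of distributions.

Let $\mathcal K$ be the product of the probability simplices indexed by $J^c$. Regard $p_l$ and $q^{b\pm}$ as points of $\mathcal K$, and set
$$X_t(s)=p_1+\sum_{b\in\mathcal B_t}\big(\mathbf 1\{s_{j_b}\in E_b\}-p_{1j_b}(E_b)\big)(q^{b+}-q^{b-}).$$
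This point of the affine hull of $\mathcal K$ depends only on $s_{J_t}$. It satisfies $\mathbb E_{P_l}X_t=p_l$ for every $l$.

**Replacing $V$.** Let $F_j$ be the operator that sets $s_j$ to a fixed value. Then $V=\sum_{T\subseteq J}V_T$, where
$$V_T=\prod_{j\in T}(\mathrm{Id}-F_j)\prod_{j\in J\setminus T}F_j\,V.$$
We have $|V_T|\le2^{|T|}$, and $V_T=0$ if $|T|>k$. For fixed $s_T$, the function $V_T$ has degree at most $r=k-|T|$ in $s_{J^c}$.

Its mean $f(q)$ under the product law $q\in\mathcal K$ is therefore a polynomial of degree at most $r$. Its polarization is
$$B_{s_T}(q^1,\dots,q^r)=\frac1{r!}\sum_{\emptyset\ne U\subseteq[r]}(-1)^{r-|U|}|U|^rf\Big(\frac1{|U|}\sum_{u\in U}q^u\Big),$$
with $B_{s_T}=f$ when $r=0$. This is affine in each argument, equals $f$ on the diagonal, and is bounded by $2^{|T|}(2e)^r$ on $\mathcal K^r$.

Choose $r$ indices $t$ with $J_t\cap T=\emptyset$, and put $G_T=B_{s_T}(X_{t_1},\dots,X_{t_r})$. Independence gives $P_l(G_T)=P_l(V_T)$ for every $l$. Hence $\mu(G_T)=\mu(V_T)$.

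Each $X_t$ is an affine combination of at most $2m$ fixed points of $\mathcal K$. Each coefficient is bounded by $1$ and depends on at most one coordinate. Expanding $G_T$ therefore gives
$$|\mu(V_T)|\le(4em)^k\max_{|S|\le k}\|\mu_S\|_1.$$
There are at most $(km)^k$ sets $T$ with $|T|\le k$. Finally, apply Lemma 2 to each $\mu_S$, at a cost of $3^k$. ∎

To prove Theorem 1(a), note that $z\mapsto(\mu_z)_S$ is a sum of functions of $z_S$ and at most $(L-1)|S|$ other coordinates. Lemma 1 gives $\|(\mu_z)_S\|_1^2\le(C^LN^{L-1})^{|S|}\mathcal E$ for every $z$. Now apply Lemma 3. ∎

### A.2 Clustering the Components

For nonempty $I\subseteq[m]$, define
$$\mu^I=\sum_{l\in I}w_lP_l,\qquad\Delta_S^I=\sum_{l\in I}w_l\bigotimes_{j\in S}(p_{lj}-p_{\min I,j}).$$

**Lemma 4.** If each coordinate takes at most $C$ values, there is a partition of $[m]$ whose parts $I$ all satisfy
$$\sum_S4^{-|S|}\|\Delta_S^I\|_1^2\lesssim_{C,m}\|\mu\|_1^2.$$

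*Proof.* Replace each $p_{lj}$ by its average with the uniform law. This applies a Markov kernel to $\mu$ and multiplies $\Delta^I_S$ by $2^{-|S|}$. So we may assume $p_{lj}\ge1/(2C)$ and prove the bound without the factor $4^{-|S|}$. Define the distance between components $l,l'$ as $(\sum_j\|p_{lj}-p_{l'j}\|_2^2)^{1/2}$, using Euclidean norms.

**One cluster.** Let $I=\{l_1,\dots,l_u\}$ have diameter at most $D$. Put $Q=P_{\min I}$ and $h=d\mu^I/dQ$. We claim that
$$\sum_S\|\Delta_S^I\|_1^2\le\|h\|_{L^2(Q)}^2\le a(D)^2\|\mu^I\|_1^2,\tag{2}$$
where $a(D)$ depends only on $D,C,m$. The first inequality holds because $h^{=S}=d\Delta^I_S/dQ_S$.

For the second, choose in each coordinate an orthonormal basis of the mean-zero functions under $Q$. For a basis function $e$, let $v_l(e)=\mathbb E_{P_l}e$. Summing over all coordinates, Parseval's identity gives $\sum_ev_l(e)^2\le2CD^2$ for $l\in I$.

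If $e_1,\dots,e_k$ belong to distinct coordinates, the coefficient of $e_1\cdots e_k$ in $h$ is $\sum_{l\in I}w_l\prod_tv_l(e_t)$. Let $W_k$ be the sum of squares of these coefficients over ordered $k$-tuples. Thus $\|h\|_2^2=\sum_kW_k/k!$.

For $k\ge u$ and every $l\in I$,
$$\prod_{t=1}^u\big(v_l(e_t)-v_{l_t}(e_t)\big)=0.$$
Multiply by $w_l\prod_{t>u}v_l(e_t)$, sum over $l$, and expand. The triangle inequality in $\ell_2$ yields
$$\sqrt{W_k}\le\sum_{r=1}^u\binom ur(2CD^2)^{r/2}\sqrt{W_{k-r}}.$$
By induction, $W_k\le b^{2k}m!\,\|h\|_2^2$ with $b=(1+D\sqrt{2C})^m$. Fact 1 now gives
$$\|h\|_4\le\sum_k(\lambda b)^k\sqrt{m!/k!}\;\|h\|_2\lesssim_{D,C,m}\|h\|_2.$$
Hölder's inequality $\|h\|_2^3\le\|h\|_1\|h\|_4^2$ proves (2).

**Separating clusters.** Start with singletons and $D=0$. Whenever the least elements of two parts are within distance $8\sqrt m\,a(D)$, merge the parts and replace $D$ by $2D+8\sqrt m\,a(D)$. There are fewer than $m$ merges, so the final $D$ is bounded in terms of $C,m$. It bounds the diameter of every part.

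For product laws $Q,Q'$ at distance $x$, the statistic $\sum_j(Q_j-Q_j')(s_j)$ has means that differ by $x^2$ and variances at most $x^2$. Thresholding it distinguishes the laws with errors at most $4/x^2$.

Intersecting these tests gives disjoint events $E_I$ with $P_{\min I}(E_I^c)\le1/(16a(D)^2)$. By (2) and Cauchy–Schwarz, $|\mu^I|(E_I^c)\le\|\mu^I\|_1/4$. Therefore
$$\|\mu\|_1\ge\sum_I\big(|\mu^I|(E_I)-|\mu^I|(E_I^c)\big)\ge\tfrac12\sum_I\|\mu^I\|_1.$$
Combine this with (2). ∎

### A.3 Polynomials with a Small Minimum

In this subsection, every atom of every factor of the product space has probability at least $\alpha$.

**Lemma 5.** For every $d,\alpha$ and $\eta>0$ there is $A$ with the following property. If $f$ has degree at most $d$ and $\mathbb P(|f|\le1)\ge\eta$, then some set $T$ with $|T|\le A$ satisfies
$$\sum_{|S|=d,\ S\cap T=\emptyset}\|f^{=S}\|_2^2\le A.$$

*Proof.* The case $d=0$ is immediate. Otherwise give each $d$-set $S$ the weight $\|f^{=S}\|_2^2$, and let $w(G)$ be the total weight of the $d$-sets inside $G$. We choose a large integer $r$, then $\zeta=1/(32dr^{2d+1})$, and then a large $A\ge rd$. Suppose that $w(T^c)>A$ whenever $|T|\le rd$.

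**Finding disjoint heavy groups.** We use the spread-set selection familiar from sunflower arguments (Alweiss et al., 2021). Choose $U_1,\dots,U_r$ in turn. Let $w_s(U)$ be the weight of the $d$-sets that contain $U$ and avoid $U_1,\dots,U_{s-1}$. Take $U_s$ maximizing $\zeta^{-|U|}w_s(U)$, and put $D_s=w_s(U_s)$.

The $U_s$ are disjoint, possibly empty, and of size at most $d$. Maximality gives
$$D_s\ge\zeta^dA,\qquad w_s(U_s\cup\{j\})\le\zeta D_s\quad(j\notin U_s).$$
Among the sets counted by $D_s$, discard those that meet a later $U_{s'}$. This loses weight at most $rd\zeta D_s\le D_s/2$.

Put $U_s$ in group $G_s$, and assign every other coordinate independently to a uniform group. The retained weight inside $G_s$ has mean at least $r^{-d}D_s/2$. Its variance is at most $d\zeta D_s^2$, since only sets that meet outside $U_s$ are correlated. By Chebyshev's inequality and a union bound, some assignment satisfies
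$$w(G_s)\ge r^{-d}\zeta^dA/4\quad\text{for all }s.$$

**Passing to signs.** Split each $G_s$ into $d$ blocks so that the $d$-sets meeting all $d$ blocks have weight at least $d^{-d}w(G_s)$. A random split achieves this in expectation.

Draw independent inputs $x,x'$ and a uniform sign $\xi_b$ for every block $b$. Form $x^\xi$ by copying each block from $x$ or $x'$ according to its sign. Then $x^\xi$ has the original law. Given $x,x'$, the function $f(x^\xi)$ has degree at most $d$ in $\xi$.

Let $c_s$ be the coefficient of the product of the $d$ signs of $G_s$. Only the $d$-sets meeting all those blocks contribute to it. Hence the $c_s$ are independent functions of $(x,x')$ of degree at most $d$. Orthogonality gives
$$\mathbb Ec_s^2\ge(2d)^{-d}w(G_s)\ge16$$
once $A$ is large.

By Fact 1 and the Paley–Zygmund inequality, $\mathbb P(|c_s|\ge2)$ is at least a positive constant depending only on $d,\alpha$. Choose $r$ so large that, with probability above $1-\eta/2$, at least $r_0(d,\eta/2)$ of these events occur. Fact 2 applied to $f(x^\xi)/2$ then gives $\mathbb P(|f|\le1)<\eta$, a contradiction. ∎

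Fix a point $x^\star$. Write $f|_T$ for $f$ with the coordinates in $T$ set to $x^\star_T$.

**Lemma 6.** For every $d,q,\alpha$ there is $A$ with the following property. If $f_1,\dots,f_q$ have degree at most $d$, then some $i$ and some $T$ with $|T|\le A$ satisfy
$$\big\|f_i|_T\big\|_2\le A\,\big\|\min_k|f_k|\big\|_2.$$

*Proof.* Allow separate degree bounds $d_i$, with $d_i=-1$ meaning $f_i=0$, and induct on $\sum_id_i$. The claim is trivial if some $d_i=-1$.

Take any $\delta>\|\min_k|f_k|\|_2$. By Markov's inequality, some $i$ has $\mathbb P(|f_i|\le2\delta)\ge1/(2q)$. Lemma 5 gives a set $T$ of bounded size such that
$$f_i|_T=f_i'+e,\qquad\deg f_i'\le d_i-1,\qquad\|e\|_2\lesssim\delta.$$
Here $e$ is the sum of the components of order $d_i$ that avoid $T$.

Put $f_k'=f_k|_T$ for $k\ne i$. Restricting $t$ coordinates multiplies an $L^2$ norm by at most $\alpha^{-t/2}$, so $\|\min_k|f_k'|\|_2\lesssim\delta$. Induction gives $k$ and a set $T'$ of bounded size with $\|f_k'|_{T'}\|_2\lesssim\delta$. Also $\|e|_{T'}\|_2\lesssim\delta$, and hence $\|f_k|_{T\cup T'}\|_2\lesssim\delta$.

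There are finitely many choices of index and set, so we may let $\delta$ decrease to $\|\min_k|f_k|\|_2$. ∎

### A.4 Proof of Theorem 1(b)

Constants here depend on $C,L,m$. Put $n=m-1$ and fix $z^\star$. Let $\Delta^I_S(z)$ be the centered measures associated with $\mu_z$, and define
$$F(I,k)=\sum_{|S|=k}\|\Delta_S^I(z^\star)\|_1.$$
Expanding each product around component $\min I$ shows that $\|\mu_S^I\|_1\le\sum_{S'\subseteq S}\|\Delta_{S'}^I\|_1$. Lemma 2 therefore gives $\|\mu^I_{z^\star}\|_1\lesssim\sum_{k\le n}N^{n-k}F(I,k)$.

Consequently, for every partition $\Pi$ of $[m]$, we can choose a part $I$ and an order $k\le n$ with
$$\|\mu_{z^\star}\|_1\lesssim N^{n-k}F(I,k).\tag{3}$$

**One polynomial per partition.** Split each atom $z_j^\star$ into a *marked* copy of mass $\alpha=1/(2C)$ and an unmarked copy. All atoms still have mass at least $\alpha$. Write $x$ for a point of the enlarged space, $z$ for its projection, and $x^\star$ for the all-marked point.

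For the pair $(I,k)$ chosen for $\Pi$, let $g_S$ be the pointwise sign of $\Delta_S^I(z^\star)$. Define
$$f_\Pi(x)=N^{-k/2}\sum_{|S|=k}\mathbf 1\{x_S=x_S^\star\}\,\langle g_S,\Delta_S^I(z)\rangle.$$
This function has degree at most $Ln$. When $\Pi$ is the partition that Lemma 4 supplies at $z$, Cauchy–Schwarz gives $|f_\Pi(x)|\lesssim\|\mu_z\|_1$. Thus $\|\min_\Pi|f_\Pi|\|_2\lesssim\sqrt{\mathcal E}$.

By Lemma 6, there are $\Pi$ and $T$ with $\|f_\Pi|_T\|_2\lesssim\sqrt{\mathcal E}$. Fix them and the corresponding $(I,k)$.

**Extrapolation.** In every coordinate, move a fraction $t$ of the mass of each unmarked atom to the unmarked copy of $z_j^\star$. Let $G(t)$ be the mean of $f_\Pi|_T$ under the resulting product law.

The probability of a mark stays equal to $\alpha$. Once $z_S=z_S^\star$ is fixed, $\Delta_S^I(z)$ has degree at most $(L-1)k$. So $G$ is a polynomial of degree at most $(L-1)k$. Moreover,
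$$G(1)=N^{-k/2}\sum_{|S|=k}\alpha^{|S\setminus T|}\|\Delta_S^I(z^\star)\|_1\ge\alpha^kN^{-k/2}F(I,k).$$

The density of the shifted law has second moment at most $(1+t^2/\alpha)^N$. Hence $|G(t)|\lesssim\sqrt{\mathcal E}$ for $0\le t\le\sqrt{\alpha/N}$. Fact 3 gives $F(I,k)\lesssim N^{Lk/2}\sqrt{\mathcal E}$.

Substitute this into (3). Since $L\ge2$, we have $n-k+Lk/2\le Ln/2$, which proves the claim. ∎

## B Proofs of Theorems 2 and 3

### B.1 Two Common Ingredients

All instances have $d$ equally likely contexts and an unknown $\theta\in\{\pm1\}^d$. Agents have a choice of action only at step 1. Only the step-1 records depend on $\theta$, and a record with context $c$ depends only on $\theta_c$.

**Lemma 7.** Suppose that:

1. Agent 0's actions lie in $[-1,1]$ and include $\pm1$. Its expected return is $\frac12(1+\gamma\theta_ca_0\Psi)$, where $\Psi\in[-1,1]$ depends only on the other actions.
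2. Every policy satisfies $\mathsf{Gap}\ge0$ and $\mathbb E[1-\Psi]\le B\cdot\mathsf{Gap}$, where $\gamma B\le1$.
3. Given its context, a record under $\theta_c=1$ has KL divergence at most $\mathcal I$ from one under $\theta_c=-1$.

If $M\mathcal I\le d/2$, every algorithm has expected gap at least $\gamma/8$ for some $\theta$.

*Proof.* The deviation $a_0=\theta_c$ shows that
$$\mathsf{Gap}\ge\tfrac\gamma2\mathbb E[(1-\theta_ca_0)\Psi]\ge\tfrac\gamma2\mathbb E[1-\theta_ca_0]-\gamma B\cdot\mathsf{Gap}.$$
So $\mathsf{Gap}\ge\frac\gamma4\mathbb E[1-\theta_ca_0]$, for correlated policies as well.

By Pinsker's inequality, flipping one $\theta_c$ changes the dataset's law by at most $\sqrt{M\mathcal I/(2d)}\le1/2$ in total variation. Averaging over uniform $\theta$ and the dataset gives $\mathbb E[\theta_ca_0]\le1/2$. ∎

For $n\le2R-1$, let $l$ be uniform on $\{0,\dots,n-1\}$. Define the shock by
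$$\beta=\cos\frac{2l\pi}n\quad\text{if }\theta_c=1,\qquad\beta=\cos\frac{(2l+1)\pi}n\quad\text{if }\theta_c=-1.$$
Each law has at most $\lfloor n/2\rfloor+1\le R$ atoms. Also $\mathsf T_n(\beta)=\theta_c$, where $\mathsf T_n$ is the Chebyshev polynomial.

Write $\beta=\cos\varphi$ with $\varphi$ the displayed angle. The two means of $e^{iu\varphi}$ differ by $2$ when the integer $u$ is an odd multiple of $n$, and agree otherwise. Expanding $\cos^k\varphi$ shows that $\delta_k=\mathbb E_+\beta^k-\mathbb E_-\beta^k$ satisfies
$$\delta_k=0\ \ (k<n),\qquad\delta_n=2^{2-n},\qquad0\le\delta_k\le2\ \ \text{for all }k.\tag{4}$$

### B.2 Proof of Theorem 2

Take $d=\lfloor\log_2|\mathcal P|\rfloor$. There is one local state at step 1.

**Actions.** Agent 0 has actions $1,-1,0$, with behavior probabilities $1/C,1/C,1-2/C$. Every other agent has actions $1$ and $-1/(C-1)$, with probabilities $1/C$ and $1-1/C$. Its only reward is $\mathbf 1\{a_i=1\}$ at step 1.

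Under the behavior policy, every action has mean zero and variance at most $2/C$. Under any policy, $\mathbb E[1-a_i]\le2\,\mathsf{Gap}$ for $i\ne0$.

**First transition.** Call agents $0,\dots,n-1$ *carriers*. Among the other agents, choose disjoint blocks $B_{jt}$ of size $b=\lfloor N/(Ln)\rfloor$, for $0\le j<n$ and $1\le t<L$. Set
$$\phi_j=a_j\prod_{t=1}^{L-1}\bar a_{B_{jt}},\qquad\Phi=\prod_{j<n}\phi_j=a_0\Psi,$$
where $\Psi$ is the product of the $Ln-1$ factors other than $a_0$.

Let $x_0,\dots,x_{n-1}$ be the roots of $\mathsf T_n$, and let $0<\kappa\le1/(4n)$. Given $\beta$, the carriers move independently to signs $s_j$ with means $\kappa(\beta-x_j)\phi_j$. Other agents keep their single state. This is an $(L,R)$-kernel. With $\gamma=2^{1-n}\kappa^n$,
$$\mathbb E\Big[\prod_js_j\,\Big|\,c,a\Big]=\gamma\Phi\,\mathbb E\,\mathsf T_n(\beta)=\gamma\theta_ca_0\Psi.$$

**Later transitions.** At step $h$, for $2\le h<H$, each carrier $j$ divisible by $L^{h-1}$ replaces its sign by the product of the signs of the carriers $j+tL^{h-2}<n$, for $0\le t<L$. The others keep their signs. These maps are $L$-IR bijections of $\{\pm1\}^n$.

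At step $H$, the carriers divisible by $L^{H-2}$ hold signs whose product is the original product. There are at most $K$ of them, including agent 0. Give agent 0 reward $1$ if this product is positive and $0$ otherwise. This reward is $K$-IR, and condition 1 of Lemma 7 holds.

For numbers $y_t\in[-1,1]$, we have $1-\prod_ty_t\le\sum_t(1-y_t)$. Hence $\mathbb E[1-\Psi]\le B\cdot\mathsf{Gap}$ with $B=2Ln$.

**Coverage.** Under the behavior policy, the $\phi_j$ are independent and centered. The joint state is therefore uniform at step 2, and the bijections keep it uniform. So the visitation distributions are products satisfying Assumption 2. The rest of a trajectory is determined by its first transition and gives no further information.

**Information.** By (4), the two first-step kernels satisfy
$$P^+(s\mid a)-P^-(s\mid a)=2^{1-n}\gamma\Phi\prod_js_j,\qquad P^\pm(s\mid a)\ge2^{-n}(1-2\kappa)^n\ge2^{-n-1}.$$
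Bounding KL by $\chi^2$, we may take
$$\mathcal I=8\gamma^2\mathbb E\Phi^2\le8\gamma^2\big((2/C)^Lb^{1-L}\big)^n\lesssim_{L,R}\gamma^2(C^LN^{L-1})^{-n}.$$
For small $\varepsilon$, we can choose $\kappa$ so that $\gamma=16\varepsilon\le1/B$. Lemma 7 gives the transition term.

**Rewards.** Use the same actions with $n=1$, with $K$ in place of $L$, and with $d=\lfloor\log_2|\mathcal R|\rfloor$. Make all transitions trivial. Give agent 0 a step-1 Bernoulli reward with mean $(1+\gamma\theta_c\phi_0)/2$. The same calculation gives $\mathcal I\lesssim_K\gamma^2/(C^KN^{K-1})$.

The larger of the two lower bounds is at least half their sum. ∎

### B.3 Proof of Theorem 3

Put $n=2R-1$, $g=N-1$ and $d=\lfloor\log_2|\mathcal P|\rfloor$. Constants here depend on $L,R$.

Agent 0 chooses $a_0\in\{\pm1\}$ and stores it in its state. Each agent $i\ge1$ has one action, no reward, and a step-1 state $y_i\in\{\pm1\}$. The true initial state has every $y_i=1$. All data distributions are uniform. As in Zhan et al. (2024), they need not be visitation distributions.

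**First transition.** Let $\bar y=g^{-1}\sum_iy_i$, $u=(1-2/g)\bar y$ and $0<\kappa\le1/2$. An agent with $y_i=-1$ moves to state $0$. Given $\beta$, the agents with $y_i=1$ move independently to signs with mean
$$u+\kappa\beta\bar y^{L-1}/g.$$
This is an $(L,R)$-kernel because $L\ge2$.

From the true initial state, the product of the $g$ signs has mean
$$m_\pm=\mathbb E_\pm(1-2/g+\kappa\beta/g)^g.$$
Put $m_0=(m_++m_-)/2$ and $\gamma=(m_+-m_-)/4$. By (4), every term in the binomial expansion of $m_+-m_-$ is nonnegative. Keeping the $n$th term and using $g\ge\max\{n,4\}$ gives
$$\gamma\ge\binom gn(1-2/g)^{g-n}\Big(\frac\kappa{2g}\Big)^n\ge\frac1{16}\Big(\frac\kappa{2n}\Big)^n.\tag{5}$$

**Later transitions.** Multiply the states in $\{-1,0,1\}$ along a binary tree, so that agent 1 holds their product $s$ by step $H-1$. In the last transition, agent 0 moves to a sign with mean $a_0(s-m_0s^2)/2$. It receives reward $1$ if this sign is positive and $0$ otherwise.

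These transitions are 2-IR and the reward is 1-IR. Local sets have at most three elements, so Assumption 2 holds. Conditions 1 and 2 of Lemma 7 hold with $\Psi=1$ and $B=0$.

**Information.** Fix $y$. Let $Q$ be the law under which the random signs are independent with mean $u$. Define
$$\psi_i=\frac{\bar y^{L-1}s_i}{g(1+us_i)},\qquad h_\pm=\frac{dP^\pm}{dQ}=\mathbb E_\pm\prod_{i:\,y_i=1}(1+\kappa\beta\psi_i).$$
Under $Q$, the $\psi_i$ are independent and centered. They satisfy $|\psi_i|\le1/2$ and $\mathbb E_Q|\psi_i|\le1/g$.

For every $y$, equation (4) gives $|h_+-h_-|\le2\kappa^n\prod_i(1+|\psi_i|)$. Also $h_-\ge\prod_i(1-|\psi_i|)$. Since $(1+x)^2/(1-x)\le1+7x$ on $[0,1/2]$,
$$\chi^2(P^+,P^-)=\mathbb E_Q\frac{(h_+-h_-)^2}{h_-}\le4e^7\kappa^{2n}.$$

When $|\bar y|\le1/2$, a better bound holds. In this case $|\psi_i|\le1/g$, so $h_-\ge1/2$. Moreover,
$$\kappa^2\sum_i\mathbb E_Q\psi_i^2\le\Lambda:=2\kappa^2\bar y^{2L-2}/g\le1.$$
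Orthogonality and (4) give
$$\chi^2(P^+,P^-)\le2\sum_{k\ge n}\delta_k^2\frac{\Lambda^k}{k!}\le8e\Lambda^n.$$

For uniform $y$, Hoeffding's inequality gives $\mathbb P(|\bar y|>1/2)\le2e^{-g/8}$ and $\mathbb E\bar y^{2(L-1)n}\lesssim g^{-(L-1)n}$. Together with (5), this allows
$$\mathcal I\lesssim\kappa^{2n}\big(g^{-Ln}+e^{-g/8}\big)\lesssim\gamma^2N^{-Ln}.$$
By continuity in $\kappa$ and (5), we can set $\gamma=16\varepsilon$ for small $\varepsilon$. Lemma 7 completes the proof. ∎

**Remark 2.** The same lower bound holds for behavior-policy trajectories when also $\varepsilon\le1/(16N)$. Make $y_i$ an action, played uniformly in the log and rewarded by $\mathbf 1\{y_i=1\}$. Then Lemma 7 applies with $\Psi=\mathbf 1\{y_i=1\text{ for all }i\}$ and $B=N$.

## C Proof of Theorem 4

Fix a context and a profile $\pi$ of deterministic local policies. An $(L,R)$-kernel maps a function of $t$ next-state coordinates to a function of degree at most $Lt$ in $z$. Substituting local policies does not increase degree. By backward induction, the true value function $V^\pi_{i,h}$ has degree at most $KL^{H-h}$. For $h\ge2$, this is at most $k$.

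Let $\mathcal E^r_{i,h}(c)$ be the mean squared reward error under $\tau_h(\cdot\mid c)$. Let $\mathcal E^P_h(c)$ be the mean squared $\ell_1$ transition error under the same law. Telescoping along trajectories of the fitted game gives
$$|\widehat V^\pi_{i,1}-V^\pi_{i,1}|(c)\le\sum_h\max_z|\widehat r_{i,h}-r_{i,h}|+\sum_{h<H}\max_z\big|(\widehat P_h-P_h)V^\pi_{i,h+1}\big|.$$
Apply Lemma 1 to the rewards. Apply either part of Theorem 1, with $m=2R$, to the transitions. Part (b) is available when $L\ge2$, because Assumption 2 limits each local state set to $C$ elements. The right side is at most
$$\sum_h\sqrt{C^KN^{K-1}\mathcal E^r_{i,h}(c)}+H\sum_{h<H}\sqrt{\Gamma\,\mathcal E^P_h(c)}.$$

This bound is uniform in $\pi$. It therefore covers the output mixture and every unilateral deviation from it. Average over $c$ using Jensen's inequality. Then apply Fact 4 with a union bound over the $NH$ rewards and, separately, over the $H-1$ kernels. Integrating the tails gives the first two terms of the theorem.

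Finally, Hedge with at most $2^{CH}$ experts and payoffs in $[0,H]$ has average regret $O(H\sqrt{CH/T})$. This bounds the gap in the fitted game. The true gap exceeds it by at most twice the uniform evaluation error. ∎

## D Auxiliary Lemmas

**Fact 1 (Hypercontractivity; O'Donnell, 2014, Chapter 10).** Suppose every atom of every factor of a finite product space has probability at least $\alpha$. There is $\lambda=\lambda(\alpha)$ such that $\|f\|_4\le\lambda^d\|f\|_2$ for all $f$ of degree at most $d$.

**Fact 2 (Razborov and Viola, 2013; Meka et al., 2016).** For every $d\ge1$ and $\eta>0$ there is $r_0(d,\eta)$ with the following property. Consider a multilinear polynomial of degree $d$ in independent uniform signs. Suppose it has $r_0$ monomials of degree $d$ on disjoint sets of variables, each with coefficient at least $1$ in absolute value. Then it falls in any given interval of length $1$ with probability at most $\eta$.

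**Fact 3 (Chebyshev's growth bound).** If a real polynomial $G$ has degree at most $d$ and $0<t_0\le1$, then $|G(1)|\le(4/t_0)^d\max_{[0,t_0]}|G|$.

**Fact 4 (Least squares and maximum likelihood; see the auxiliary lemmas of Zhan et al., 2024).** Take $M$ i.i.d. samples and a finite class $\mathcal F$ that contains the truth. For responses and functions in $[0,1]$, least squares has mean squared error $O(\log(|\mathcal F|/\delta)/M)$ with probability at least $1-\delta$. For conditional distributions, maximum likelihood satisfies the same bound on the mean squared $\ell_1$ error.
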